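\documentclass[10pt, leqno]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\def\R{{\bf R}}
\def\Z{{\bf Z}}
\def\T{{\bf T}}
\def\E{{\bf E}}
\def\Pr{{\bf Pr}}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\newcommand\proof{\noindent{\bf Proof. }}
\newcommand\QED{\begin{flushright}{\sc Q.E.D.}\end{flushright}}

\title{An elementary proof of the Kalai--Linial--Odlyzko asymptotics for subspaces spanned by $\{\pm 1\}$-vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\renewcommand\refname{\centering \sc References}

\maketitle

\begin{abstract}
Let ${\mathbb P}(p,n)$ be the probability that the span of $p$ independent uniform vectors $v_1,\ldots,v_p\in\{\pm1\}^n$ contains a $\{\pm1\}$-vector other than $\pm v_1,\ldots,\pm v_p$. A short proof is given that
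$${\mathbb P}(p,n)=4\binom p3\left(\frac34\right)^n+O\left(n^{10}\left(\frac58\right)^n\right)\quad\mbox{as}\quad n\to\infty,$$
uniformly in $p\le n-1$. Apart from textbook facts, the only result quoted in the proof is the Erd\H os--Littlewood--Offord lemma. In particular, no bound on the singularity probability of random matrices is assumed. The main steps are a moment estimate on the torus and a count of the divisors of a determinant.
\end{abstract}

\section{Introduction.}

The study of associative memories by I.~Kanter and H.~Sompolinsky \cite{KaSo} led to the following problem. For independent uniform vectors $v_1,\ldots,v_p\in\{\pm1\}^n$, estimate the probability ${\mathbb P}(p,n)$ that their real span contains a $\{\pm1\}$-vector other than $\pm v_1,\ldots,\pm v_p$.

Write ${\mathbb P}_3(p,n)$ for the probability that some three of the vectors already have this property. For $p\le n$ one has
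\begin{equation}\label{eqP3}
{\mathbb P}_3(p,n)=4\binom p3\left(\frac34\right)^n+O\left(p^4\left(\frac58\right)^n\right).
\end{equation}
The conjecture of G.~Kalai, N.~Linial and A.~M.~Odlyzko says that triples give the main contribution to ${\mathbb P}(p,n)$ for all $p\le n-1$. The first result towards it was the following.

\begin{theorem}
{\rm (A.~M.~Odlyzko \cite{Odl})} Uniformly in $p\le n-10n/\ln n$,
$${\mathbb P}(p,n)={\mathbb P}_3(p,n)+O\left((7/10)^n\right).$$
\end{theorem}

J.~Kahn, J.~Koml\'os and E.~Szemer\'edi \cite{KKS} extended the asymptotics to $p\le n-C$, where $C$ is a constant. The full range $p\le n-1$, with error $O((5/8+o(1))^n)$, is the main theorem of A.~A.~Irmatov's paper \cite{Ir2}. For $p$ close to $n$, the argument there rests on two results of \cite{Ir1}: a lower bound for the rank of a homology group attached to the cube, and the asymptotics of the singularity probability of a $\{\pm1\}$-matrix. X.~Xie \cite{Xie} reports that issues in both papers remain unresolved, and proves that ${\mathbb P}(p,n)=O(n^{-A})$ for $p\le n-1$ and every fixed $A$. That proof uses \cite{KKS}, universality theorems for cokernels, and inverse Littlewood--Offord theory.

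Here we prove the full statement, with a slightly smaller error, without using any of these results.

\begin{theorem}\label{thmMain}
{\bf (Main theorem)} For $1\le p\le n-1$,
\begin{equation}\label{eqMain}
{\mathbb P}(p,n)={\mathbb P}_3(p,n)+O\left(n^{10}\left(\frac58\right)^n\right)\quad\mbox{as}\quad n\to\infty.
\end{equation}
The implied constants in (\ref{eqP3}) and (\ref{eqMain}) are absolute.
\end{theorem}

The difficulty lies in combinations of many vectors when $p=n-1$. Appending such a combination to $v_1,\ldots,v_{n-1}$ gives a singular matrix, at the cost of a factor $2^n$ in probability. So these singular matrices must be shown to be exponentially rarer than $2^{-n}$. This does not follow from K.~Tikhomirov's estimate $(1/2+o(1))^n$ for the singularity probability \cite{Tik}, or from the sharp asymptotics of X.~Hu, Z.~Song and X.~Wu \cite{HSW}, whose error term is $O(n^{1+\epsilon}2^{-n})$.

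We proceed in two steps. First, a solution of $B\beta=0$ modulo $1$ that has large order is rarely orthogonal to a new random row (Corollary \ref{corKer}). Second, a determinant has few small divisors, so only a few such $\beta$ need to be tested. This forces the entries of the left and right kernel vectors of our singular matrix to divide one another up to small factors, and a union bound finishes the proof (Theorem \ref{thmSing}).

Several ideas come from earlier work. Choosing a threshold scale and then treating the coefficients as random is Tikhomirov's method \cite{Tik}. Dilates close to the integer lattice and the growth of sumsets were used by M.~Rudelson and R.~Vershynin \cite{RV} and by G.~Hal\'asz \cite{Hal}, respectively. High moments of a Fourier integral in the coefficients appear in \cite{HSW}. Lemma \ref{lmMom} is a discrete relative of the version of S.~Gong \cite{Gon}, which counts linear relations among sign vectors. Xie \cite{Xie} connected the present problem with the divisibility of minors. Testing a new vector only at the primes dividing a known determinant is the idea of Ekedahl's sieve \cite{Eke}, and was applied to random matrices in \cite{NP} and \cite{NW}. Cases 1 and 2 of Section 3 follow \cite{Odl}.

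\section{Kernel vectors modulo $1$, denominators, and the fraction of singular $\{\pm1\}$-matrices with flat kernels.}

Random vectors and matrices have independent uniform $\pm1$ entries unless stated otherwise, and $\xi$ denotes such a vector. Throughout, $n$ is sufficiently large. Let $\T=\R/\Z$, and let $\|u\|$ be the distance from $u$ to $\Z$. For $\theta$ in $\R^n$ or $\T^n$ put
$$\rho(\theta)=\Pr(\theta\cdot\xi=0),$$
where the equality is understood in $\R$ or $\T$, respectively. A multiple of $\theta$ always means an integer multiple. Clearly $\rho(k\theta)\ge\rho(\theta)$.

We use two standard facts. A subspace of dimension $r$ contains at most $2^r$ sign vectors, since it projects injectively to some $r$ coordinates. A ball of radius $r$ in $\R^d$ has volume at most $(5r/\sqrt d)^d$.

\subsection{Kernel vectors modulo $1$.}

\begin{definition}
A vector $\beta\in\T^n$ is called spread if, for every multiple $\delta$ of $\beta$, the vector $2\delta$ is zero or has at least $n^{0.9}$ nonzero coordinates.
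\end{definition}

\begin{theorem}\label{thmKer}
Fix $0<\lambda<1$, and let $B$ be a random matrix with $n$ columns and at least $n-2$ rows. With probability at least $1-n^{-cn}$, where $c=c(\lambda)>0$, every spread $\beta\in\T^n$ of finite order at least $2^{\lambda n}$ with $B\beta=0$ satisfies $\rho(\beta)\le n^22^{-\lambda n}$.
\end{theorem}

The proof needs three lemmas. In this subsection $c$ and $C$ denote positive constants that depend at most on $\lambda$ and may change from line to line. Put $h=\lceil 4/(1-\lambda)\rceil$ and split $\{1,\ldots,n\}$ into blocks $J_1,\ldots,J_h$ whose sizes differ by at most one. Let $K=n^{0.1}$, and let $N_0$ be the largest power of two not exceeding $2^{\lambda n}/n$. For $\theta\in\T^n$ and a set $J$ of coordinates put
$$|\theta|_J=\Big(\sum_{j\in J}\|2\theta_j\|^2\Big)^{1/2},\qquad |\theta|=|\theta|_{\{1,\ldots,n\}}.$$
These functions satisfy the triangle inequality, and
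\begin{equation}\label{eqCos}
\prod_{j\in J}|\cos2\pi\theta_j|\le\exp(-|\theta|_J^2).
\end{equation}

The first lemma is the reason why every $\lambda<1$ is allowed.

\begin{lemma}\label{lmMom}
Let $G(\theta)=\sum_{|k|<N}g_k\prod_{j=1}^d\cos2\pi k\theta_j$, where the $g_k$ are real and $|g_k|\le\eta$. If $t$ is a positive even integer and $2N\le2^{d-t}$, then
$$\int_{\T^d}G(\theta)^t\,d\theta\le(2\eta)^t.$$
\end{lemma}
\proof The product of cosines equals $\E\,e^{2\pi ik\theta\cdot\xi}$. Hence, for independent $\xi_1,\ldots,\xi_t\in\{\pm1\}^d$, the integral is at most $\eta^t$ times the expected number of integer solutions of
$$k_1\xi_1+\cdots+k_t\xi_t=0,\qquad |k_i|<N.$$
Let $D$ be the set of $i$ for which $\xi_i$ lies in the span of its predecessors. The other $\xi_i$ are linearly independent, so a solution is determined by $(k_i)_{i\in D}$. Thus there are at most $(2N)^{\#D}$ solutions. Given $\xi_1,\ldots,\xi_{i-1}$, the event $i\in D$ has probability at most $2^{t-d}$. Therefore $\E(2N)^{\#D}\le(1+2N2^{t-d})^t\le2^t$.
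\QED

Next we replace $\beta$ by a convenient multiple.

\begin{lemma}\label{lmSel}
Every spread $\beta$ of finite order at least $2^{\lambda n}$ has a multiple $\gamma$ such that
\begin{itemize}
\item[\rm(i)] $|k\gamma|>2\ln n$ for $1\le k\le K$;
\item[\rm(ii)] $|\gamma|_{J_1}\le n^{0.4}$, or else $|k\gamma|_{J_1}>2\ln n$ for all $1\le k\le N_0$.
\end{itemize}
\end{lemma}
\proof Let $\Gamma$ be the cyclic group generated by $\beta$, and put
$$U=\{\delta\in\Gamma: |\delta|\le2\ln n\},\qquad V=\{\delta\in\Gamma: |\delta|\le n^{0.4}\}.$$
Suppose first that $2\delta=0$ for all $\delta\in U$. Since $2KN_0<\#\Gamma$, each of $\beta,2\beta,\ldots,N_0\beta$ satisfies (i). If one of them has $|\cdot|_{J_1}\le2\ln n$, take it as $\gamma$. Otherwise take $\gamma=\beta$.

Now suppose that $\delta\in U$ and $2\delta\ne0$. If $2\delta_j\ne0$, then $\cos4\pi k\delta_j$ has mean zero over $1\le k\le\#\Gamma$. As $1-\cos2\pi u\le2\pi^2\|u\|^2$ and $\beta$ is spread, the mean of $|k\delta|^2$ is at least $n^{0.9}/(2\pi^2)>n^{0.8}$. So some multiple of $\delta$ lies outside $V$.

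Join two elements of $\Gamma$ when their difference is in $U$, and let $0=z_0,z_1,\ldots$ be a shortest path to that multiple. All points within $r=\lfloor n^{0.4}/(2\ln n)\rfloor$ steps of $0$ belong to $V$. Hence the path is longer than $r$, and the sets $z_i+U$ with $3\mid i$ and $i<r$ are disjoint subsets of $V$. This gives
$$\#V\ge(r/3)\,\#U>K^2\,\#U.$$
Multiplication by $k$ in a cyclic group is at most $k$-to-one, so at most $K^2\,\#U$ elements violate (i). Any other element of $V$ can be taken as $\gamma$.
\QED

We now smooth $\rho$ at scale $1/N$. For an integer $N\ge1$ put $r=2^{-1/N}$ and
$$\phi_N(u)=\frac{\big|\sum_{j=0}^{N-1}r^je^{2\pi iju}\big|^2}{\sum_{j=0}^{N-1}r^{2j}}=\sum_{|k|<N}f_ke^{2\pi iku}.$$
Here $f_0=1$ and $0\le f_k\le1$. The denominator lies between $N/4$ and $N$, and the numerator equals $|1-\frac12e^{2\pi iNu}|^2/((1-r)^2+4r\sin^2\pi u)$. Therefore
\begin{equation}\label{eqPhi}
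\frac{cN}{1+N^2\|u\|^2}\le\phi_N(u)\le\frac{CN}{1+N^2\|u\|^2}.
\end{equation}
Define
\begin{equation}\label{eqF}
F_N(\theta)=\E\,\phi_N(\theta\cdot\xi)=\sum_{|k|<N}f_k\prod_{j=1}^n\cos2\pi k\theta_j.
\end{equation}

\begin{lemma}\label{lmVol}
For $N\le N_0$, let $\Omega_N$ be the set of $\theta\in\T^n$ such that $F_N(\theta)\ge2$ and
\begin{itemize}
\item[\rm(i$'$)] $|k\theta|>\ln n$ for $1\le k\le\min(K,N)$;
\item[\rm(ii$'$)] $|\theta|_{J_1}\le2n^{0.4}$, or else $|k\theta|_{J_1}>\ln n$ for all $1\le k\le N$.
\end{itemize}
Then $\vol\Omega_N\le n^{-n/2-n/(20h)}$.
\end{lemma}
\proof For a block $J$, let $G_J(\theta)$ be the part of the sum (\ref{eqF}) over those $k$ with $|k\theta|_J>\ln n$. Fix the coordinates in $J$ and apply Lemma \ref{lmMom} to the other $d=n-\#J$ coordinates, with $t=2\lfloor n/(2h)\rfloor$. This is allowed because $d-t\ge n-2n/h-1\ge\lambda n$. By (\ref{eqCos}) we may take $\eta=e^{-\ln^2n}$. Markov's inequality gives
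$$\vol\{\theta: |G_J(\theta)|\ge1/2\}\le(4\eta)^t\le n^{-n}.$$

Let $\theta\in\Omega_N$ lie outside these $h$ sets. Then $F_N(\theta)-G_J(\theta)>3/2$ for every block $J$. By (i$'$), the absolute values of the terms of (\ref{eqF}) with $|k|\le K$ add up to at most $1+2K\eta<3/2$. So for every block $J$ there is an integer $k_J$ with
\begin{equation}\label{eqkJ}
K<k_J<N,\qquad |k_J\theta|_J\le\ln n.
\end{equation}
By (ii$'$) it follows that $|\theta|_{J_1}\le2n^{0.4}$.

Fix the numbers $k_J$, in at most $2^{hn}$ ways. Multiplication by a nonzero integer preserves the measure on a torus. So on a block of size $s$, condition (\ref{eqkJ}) defines a set of measure at most $(5\ln n/\sqrt s)^s$.

On $J_1$ we gain more. Write $k=k_{J_1}$, and represent the restriction of $2\theta$ to $J_1$ by $u\in[-\frac12,\frac12)^s$. Then $\|u\|_2\le2n^{0.4}$, and $ku$ is within distance $\ln n$ of some $z\in\Z^s$. Since $kn^{0.4}\ge\sqrt n$, the unit cubes centered at the possible $z$ lie in a ball of radius $3kn^{0.4}$. Thus the set of such $u$ has measure at most
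$$\left(\frac{15kn^{0.4}}{\sqrt s}\right)^s\left(\frac{5\ln n}{k\sqrt s}\right)^s\le\left(\frac{C\ln n}{\sqrt n}\right)^sn^{-s/10}.$$
Multiplying over the blocks, we obtain
$$\vol\Omega_N\le hn^{-n}+2^{hn}\left(\frac{C\ln n}{\sqrt n}\right)^nn^{-\#J_1/10}\le n^{-n/2-n/(20h)}.$$
\QED

\noindent{\bf Proof of Theorem \ref{thmKer}.} We use only the first $n-2$ rows $b_1,\ldots,b_{n-2}$ of $B$. Put
$$Z_N=\int_{\Omega_N}\prod_{i=1}^{n-2}\frac{\phi_N(\theta\cdot b_i)}{F_N(\theta)}\,d\theta.$$
The rows are independent, so $\E Z_N=\vol\Omega_N$. We will show that if the conclusion fails for $B$, then
\begin{equation}\label{eqZ}
Z_N\ge(c/\sqrt n)^n\quad\mbox{for some power of two }N\le N_0.
\end{equation}
By Lemma \ref{lmVol} and Markov's inequality, (\ref{eqZ}) has probability at most $nC^nn^{-n/(20h)}$, which proves the theorem.

Let $\beta$ violate the conclusion, and take $\gamma$ from Lemma \ref{lmSel}. Then $B\gamma=0$. We have $F_1(\gamma)=1$, and (\ref{eqPhi}) gives
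$$F_{2N}(\gamma)\le CF_N(\gamma),\qquad F_{N_0}(\gamma)\ge cN_0\rho(\beta)\ge cn.$$
So for a large constant $L$, chosen below, there is a power of two $N\le N_0$ with $L\le F_N(\gamma)\le CL$.

Let $y$ be uniform in the cube of side $1/(N\sqrt n)$ centered at $0\in\R^n$, and put $\theta=\gamma+y$. For $k\le N$ we have $|ky|\le1$, so $\theta$ satisfies (i$'$) and (ii$'$). For a sign vector $v$ put $\omega(v)=1+N^2(y\cdot v)^2$. Then $\E_y\,\omega(v)\le2$, and by (\ref{eqPhi})
\begin{equation}\label{eqRatio}
\frac c{\omega(v)}\le\frac{\phi_N(\theta\cdot v)}{\phi_N(\gamma\cdot v)}\le C\omega(v).
\end{equation}
The weights $\mu(v)=2^{-n}\phi_N(\gamma\cdot v)/F_N(\gamma)$ sum to $1$. By Markov's inequality, on at least half of the cube
$$\sum_v\mu(v)\omega(v)+\frac1{n-2}\sum_{i=1}^{n-2}\omega(b_i)\le8.$$
Take such a $y$. Averaging (\ref{eqRatio}) with the weights $\mu$, and using Jensen's inequality for the lower bound, we get
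$$cF_N(\gamma)\le F_N(\theta)\le CF_N(\gamma)$$
with absolute constants. Fix $L$ so that $cL\ge2$. Then $\theta\in\Omega_N$ and $F_N(\theta)\le C$. Since $\gamma\cdot b_i=0$, (\ref{eqRatio}) and the inequality of arithmetic and geometric means also give $\prod_i\phi_N(\theta\cdot b_i)\ge(cN)^{n-2}$. Hence
$$Z_N\ge\tfrac12(N\sqrt n)^{-n}(cN)^{n-2}.$$
As $N\le2^n$, this implies (\ref{eqZ}).
\QED

The assumption that $\beta$ is spread can be removed at the cost of a larger exceptional probability.

\begin{lemma}\label{lmSpread}
For $B$ as in Theorem \ref{thmKer}, with probability at least $1-2^{-n+o(n)}$ every $\beta\in\T^n$ with $B\beta=0$ is spread.
\end{lemma}
\proof Fix a set $S$ of $s=\lfloor n^{0.9}\rfloor$ coordinates, and let $u_i\in\Z^S$ be the restriction of $(b_i-b_1)/2$, for $2\le i\le n-2$. If $B\delta=0$ and $2\delta$ is supported in $S$, then $u_i\cdot2\delta=0$ for all $i$. If the $u_i$ generate $\Z^S$, this forces $2\delta=0$. There are $2^{o(n)}$ sets $S$, so it suffices to show that the $u_i$ fail to generate $\Z^S$ with probability at most $2^{-n+o(n)}$.

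Fix $b_1$ and expose the $u_i$ in turn. Consider the lattice they generate and its covolume in its own span, which is always at least $1$. When the lattice grows, either its rank increases and the covolume is multiplied by at most $\sqrt s$, or the covolume is divided by at least $2$. So it grows at most $g=s+s\log_2s$ times.

A proper subgroup of $\Z^S$ misses some coordinate vector. Changing that coordinate of $u_i$ shows that the subgroup contains $u_i$ with probability at most $1/2$. Summing over the possible sets of steps at which the lattice grows, we bound the probability of failure by $n^g2^{-(n-3-g)}=2^{-n+o(n)}$.
\QED

\begin{corollary}\label{corKer}
Let $\lambda$ and $B$ be as in Theorem \ref{thmKer}.
\begin{itemize}
\item[\rm(a)] With probability at least $1-2^{-n+o(n)}$, the bound $\rho\le n^22^{-\lambda n}$ holds for all $\beta\in\T^n$ of finite order at least $2^{\lambda n}$ with $B\beta=0$, and for all nonzero $x\in\Z^n$ with $Bx=0$.
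\item[\rm(b)] With probability at least $1-n^{-cn}$, the same bound holds for all $x\in\Z^n$ with $Bx=0$ that have at least $n^{0.9}$ nonzero coordinates.
\end{itemize}
\end{corollary}
\proof Given $x\ne0$, take a prime $\ell>2^n+\max_j|x_j|$ and put $\beta=x/\ell\in\T^n$. Then $B\beta=0$, the order of $\beta$ is $\ell$, and $\rho(x)\le\rho(\beta)$. Every nonzero multiple of $\beta$ has the same support as $x$. So (b) follows from Theorem \ref{thmKer}, and (a) follows from Theorem \ref{thmKer} and Lemma \ref{lmSpread}.
\QED

\subsection{Denominators and singular matrices.}

Fix $0<\epsilon<1/10$ and put $Q=2^{(1-2\epsilon)n}$. Call $x\in\Z^n$ {\it flat} if $\rho(x)\le2^{-(1-\epsilon)n}$. For a rational vector or matrix $X$, let $\den X$ be the least positive integer $q$ such that $qX$ is integral.

\begin{lemma}\label{lmDiv}
Uniformly over positive integers $D\le n^n$, the number of divisors of $D$ not exceeding $2^n$ is $2^{o(n)}$.
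\end{lemma}
\proof We use Rankin's trick. The number $D$ has at most $n\log_2n$ prime divisors $\ell$. So for any fixed $0<\sigma<1$ the number in question is at most
$$2^{\sigma n}\sum_{d\mid D}d^{-\sigma}\le2^{\sigma n}\prod_{\ell\mid D}(1-\ell^{-\sigma})^{-1}\le2^{\sigma n}\exp\left(O_\sigma\big((n\ln n)^{1-\sigma}\big)\right).$$
This is $2^{\sigma n+o(n)}$, and $\sigma$ is arbitrary.
\QED

\begin{lemma}\label{lmDen}
Let $B$ be a random $(n-1)\times(n-1)$ matrix and $w$ an independent random row of length $n-1$. Then
$$\Pr\left(\det B\ne0\ \mbox{ and }\ \den B^{-1}\ge Q\,\den(wB^{-1})\right)\le2^{o(n)}/Q.$$
\end{lemma}
\proof Apply Corollary \ref{corKer}(a) in dimension $n-1$ with $\lambda=1-2\epsilon$. Its exceptional probability is less than $1/Q$, so we may fix an invertible $B$ satisfying its conclusion. The number $D=\den B^{-1}$ divides $\det B$, and hence $D\le n^n$. The finite abelian group $B^{-1}\Z^{n-1}/\Z^{n-1}$ has exponent $D$. Fix an element $\chi$ of order $D$ in it. Then $B\chi=0$ in $\T^{n-1}$.

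The number $q=\den(wB^{-1})$ divides $D$, and $w\cdot q\chi=0$. Suppose that $D/q\ge Q$, and let $d$ be the least divisor of $D/q$ with $d\ge Q$. Then $q$ divides $D/d$, so
\begin{equation}\label{eqChi}
w\cdot(D/d)\chi=0.
\end{equation}
By minimality, $d$ is the product of a prime divisor of $D$ and a divisor of $D$ smaller than $Q$. By Lemma \ref{lmDiv}, $d$ belongs to a list of $2^{o(n)}$ numbers that depends only on $B$. For each $d\ge Q$ on the list, $(D/d)\chi$ has order $d$, so (\ref{eqChi}) has probability at most $2n^2/Q$.
\QED

An integer $n\times n$ matrix $M$ of rank $n-1$ has a left kernel vector $a$ and a right kernel vector $x$, with $aM=0$ and $Mx=0$. We take each of them integral with greatest common divisor $1$, which determines it up to sign.

\begin{theorem}\label{thmSing}
The probability that a random $n\times n$ matrix $M$ has rank $n-1$ and both $a$ and $x$ are flat is at most $2^{-(2-3\epsilon)n+o(n)}$.
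\end{theorem}
\proof Consider such an $M$, and let $a_ix_j\ne0$. The adjugate of $M$ is a nonzero multiple of the matrix $xa$, so deleting row $i$ and column $j$ leaves an invertible matrix $B$. Let $w$ and $u$ be the deleted row and column without their common entry. Then
$$wB^{-1}=-(a_k/a_i)_{k\ne i},\qquad B^{-1}u=-(x_k/x_j)_{k\ne j}.$$
These vectors have denominators $|a_i|$ and $|x_j|$, both of which divide $\den B^{-1}$. So there are positive integers $d_{ij}$ and $d'_{ij}$ with
\begin{equation}\label{eqDen}
|a_i|\,d_{ij}=\den B^{-1}=|x_j|\,d'_{ij}\le n^n.
\end{equation}

Fix $i$ and $j$, and consider the matrices with $d_{ij}\ge Q$. The columns other than the $j$th make up the pair $(B,w)$, which satisfies the event of Lemma \ref{lmDen}. They also determine the flat vector $\pm a$, and the $j$th column must be orthogonal to it. Hence these matrices have probability at most
$$2^{o(n)}Q^{-1}2^{-(1-\epsilon)n}=2^{-(2-3\epsilon)n+o(n)}.$$
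By transposition, the same bound holds for the matrices with $d'_{ij}\ge Q$. Summing over $i$ and $j$ changes only the $o(n)$.

In the remaining matrices all $d_{ij}$ and $d'_{ij}$ are less than $Q$. We count the possible vectors $a$. Choose $j$ with $x_j\ne0$. There are at most $n^n$ values of $|x_j|$. Given this value, for each $i$ with $a_i\ne0$ there are at most $Q$ choices of $d'_{ij}$, and then $2^{o(n)}$ choices of $d_{ij}$, by (\ref{eqDen}) and Lemma \ref{lmDiv}. These determine $|a_i|$. So $a$ belongs to a set of at most $n^n(2^{o(n)}Q)^n$ vectors that does not depend on $M$. A fixed flat $a$ satisfies $aM=0$ with probability $\rho(a)^n\le2^{-(1-\epsilon)n^2}$. Thus the remaining matrices have probability at most $2^{-\epsilon n^2+o(n^2)}$.
\QED

\section{Proof of the Main Theorem.}

Extend $v_1,\ldots,v_p$ to independent random vectors $v_1,\ldots,v_{n-1}$, and let $A$ be the matrix with these rows. Let $\Delta(n)$ be the probability that they are linearly dependent. Let $R_m(n)$ be the probability that they are linearly independent and that some combination of them with exactly $m$ nonzero coefficients is a $\{\pm1\}$-vector.

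If the vectors are linearly independent and no such combination has $m\ge4$, then for $p\ge3$ the events defining ${\mathbb P}(p,n)$ and ${\mathbb P}_3(p,n)$ coincide. Therefore
\begin{equation}\label{eqRed}
|{\mathbb P}(p,n)-{\mathbb P}_3(p,n)|\le\Delta(n)+\sum_{m=4}^{n-1}R_m(n),\qquad 3\le p\le n-1.
\end{equation}
The right side does not depend on $p$. We treat three ranges of $m$. The first gives the main term, the second gives the error term, and only the third needs Section 2.

\subsection{Case 1: $m\le3$.}

\begin{lemma}\label{lmC1}
If $p\le2$, then ${\mathbb P}(p,n)={\mathbb P}_3(p,n)=0$. If $3\le p\le n$, then (\ref{eqP3}) holds with an absolute constant.
\end{lemma}
\proof Suppose that the columns of some set of rows show every sign pattern, up to a common sign. If a combination of these rows with coefficient vector $\alpha$ is a sign vector, then $(\alpha\cdot\xi)^2=1$ for all $\xi$. So $\alpha_i\alpha_j=0$ for $i\ne j$, and the combination is one of the rows up to sign. Two rows either show both patterns or are proportional, which settles $p\le2$.

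For a triple $T\subset\{1,\ldots,p\}$ and $\sigma\in\{\pm1\}^T$, taken up to a common sign, let $E_{T,\sigma}$ be the event that no column restricts to $\pm\sigma$ on $T$. There are $4\binom p3$ such events, each of probability $(3/4)^n$. By the previous paragraph, the event defining ${\mathbb P}_3(p,n)$ implies one of them. Conversely, on $E_{T,\sigma}$ the sum $\sum_{i\in T}\sigma_iv_i$ is a sign vector. It differs from all $\pm v_i$ with $i\in T$ unless two of these rows are proportional. Hence
$${\mathbb P}_3(p,n)=\Pr\Big(\bigcup E_{T,\sigma}\Big)+O(p^22^{-n}).$$

Each event excludes, for every column, a coset of a subgroup of index $4$ in $\{\pm1\}^p$. Two different such cosets cover at least $\frac14+\frac14-\frac18=\frac38$ of the group. So two different events hold together with probability at most $(5/8)^n$. For all but $O(p^4)$ pairs the triples share at most one index. The two events are then independent, and the probability is $(9/16)^n$. Since $p^6(9/16)^n=O(p^4(5/8)^n)$, the Bonferroni inequalities give (\ref{eqP3}).
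\QED

\subsection{Case 2: $4\le m<n^{0.9}$.}

The Erd\H os--Littlewood--Offord lemma \cite{Erd} states that a real vector $z$ with at least $r$ nonzero coordinates has $\rho(z)\le2^{-r}\binom r{\lfloor r/2\rfloor}$.

\begin{lemma}\label{lmC2}
We have $\sum_{4\le m<n^{0.9}}R_m(n)=O\left(n^{10}(5/8)^n\right)$.
\end{lemma}
\proof Choose the $m$ rows, $m$ columns on which they are linearly independent, and the values of the combination in these columns. There are at most $(2n^2)^m$ choices. Once these columns are exposed, the coefficient vector $\alpha$ is determined, and we need only consider $\alpha$ with no zero coordinate. Each other column independently gives a value $\pm1$ with probability
$$\Pr(\alpha\cdot\xi=\pm1)=2\rho\big((\alpha,-1)\big)\le r_m.$$
By the lemma just quoted, we can take $r_4=r_5=5/8$, and $r_m=35/64$ for $m\ge6$. Thus $R_m(n)\le(2n^2)^mr_m^{n-m}$. The terms $m=4,5$ give $O(n^{10}(5/8)^n)$, and the others add up to at most $2^{o(n)}(35/64)^n$.
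\QED

\subsection{Case 3: $n^{0.9}\le m\le n-1$.}

\begin{lemma}\label{lmC3}
We have $\Delta(n)+\sum_{n^{0.9}\le m\le n-1}R_m(n)\le2^{-n+o(n)}$.
\end{lemma}
\proof Fix $0<\epsilon<1/10$. We use Corollary \ref{corKer} with $\lambda=1-\epsilon/2$, so that integer vectors satisfying its bound are flat.

For each $i$, choose a nonzero integer vector orthogonal to the $n-2$ rows of $A$ other than $v_i$, depending on those rows only. By Corollary \ref{corKer}(a), it is flat except with probability $2^{-n+o(n)}$. If $v_i$ lies in the span of those rows, then $v_i$ is orthogonal to this vector. Summing over $i$ gives $\Delta(n)\le2^{-(1-\epsilon)n+o(n)}$.

Let $\mathcal E$ be the event that $A$ has rank $n-1$, its right kernel vector $x$ is flat, and some sign vector is a combination of its rows with at least $n^{0.9}$ nonzero coefficients. By Corollary \ref{corKer}(a),
$$R_m(n)\le\Pr(\mathcal E)+2^{-n+o(n)}\qquad\mbox{for all } m\ge n^{0.9}.$$
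Append an independent random row to $A$ to form a square matrix $M$. Given $A\in\mathcal E$, the new row is such a combination with probability at least $2^{-n}$. In that case $M$ has rank $n-1$, its right kernel vector is $x$, and its left kernel vector $a$ has at least $n^{0.9}$ nonzero coordinates. If $a$ is not flat, the transpose of $M$ lies in the exceptional event of Corollary \ref{corKer}(b). If $a$ is flat, $M$ is counted by Theorem \ref{thmSing}. Hence
$$2^{-n}\,\Pr(\mathcal E)\le n^{-cn}+2^{-(2-3\epsilon)n+o(n)}.$$
So the sum in the lemma is at most $2^{-(1-3\epsilon)n+o(n)}$, and $\epsilon$ can be taken arbitrarily small.
\QED

Lemma \ref{lmC1} gives (\ref{eqP3}) and covers $p\le2$. For $3\le p\le n-1$, substituting Lemmas \ref{lmC2} and \ref{lmC3} into (\ref{eqRed}) gives (\ref{eqMain}). This proves Theorem \ref{thmMain}.
\QED

\end{document}
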